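# Disjoint Explanations in Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence-based (IB) assignment explains an event while leaving irrelevant nodes unassigned. We prove that in every belief network, the probability that several events have disjoint IB explanations is at most the product of their probabilities. This extends the van den Berg–Kesten–Reimer inequality from product measures to arbitrary finite distributions. The proof represents the network in a tensor product of vector spaces, where we establish the inequality for arbitrary subspaces. We also obtain the dual inequality, a sharp version for $\delta$-independence, and a bound on the overlap of enumerated explanations that does not depend on the size of the network.

## 1 INTRODUCTION

An explanation should mention only the variables that bear on what is being explained. [Shimony, 1991] works with a precise form of this requirement, the independence-based assignment. That paper shows that the probability of such an assignment is a product of table entries, and gives a best-first algorithm that lists the assignments by decreasing probability. A single IB assignment thus behaves as though its variables were independent.

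Most questions, however, concern all the explanations of an event at once. There may be exponentially many, and they overlap. This overlap is a central difficulty when IB assignments are used to approximate probabilities [Santos and Shimony, 1994], and the product formula does not control it. We ask whether whole *families* of IB assignments behave as they would for independent variables.

We show that they obey the van den Berg–Kesten–Reimer (BKR) inequality and its dual, with no restriction on the graph, the finite domains or the tables. This holds even though IB assignments cannot in general be represented by independent noise variables. They can always be represented by subspaces of a tensor product, and that is enough.

The rest of this section gives the definitions, the earlier work and the main theorem. Section 2 contains the proof, section 3 treats $\delta$-independence, and section 4 draws consequences for explanation and enumeration. No earlier correlation inequality is used in the proofs.

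### 1.1 INDEPENDENCE-BASED ASSIGNMENTS

The network has a set $V$ of $n$ nodes with finite domains, and $\uparrow(v)$ denotes the parents of $v$. Tables may contain zeros. A *world* $x$ is a complete assignment, with probability $P(x)=\prod_v P(x_v\mid x_{\uparrow(v)})$. An *event* is a set of worlds.

Let $\mathcal A$ be a partial assignment, and let $v\in nodes(\mathcal A)$. Consider the table entries $P(\mathcal A(v)\mid y)$, where $y$ ranges over the assignments to $\uparrow(v)$ that agree with $\mathcal A$. Write $p^-(v,\mathcal A)$ for the least of them and $p^+(v,\mathcal A)$ for the greatest.

**Definition 1** *An assignment is* IB *if $p^-=p^+$ at each of its nodes. It is* $\delta$-IB *if $p^-\ge(1-\delta)p^+$ at each of its nodes.*

These are the local tests of theorems 1 and 8 in [Shimony, 1991]. The condition concerns only the *assigned value* of a node. It is therefore weaker than context-specific independence [Boutilier et al., 1996], which requires the node's whole conditional distribution to be constant. For an IB assignment, $P(\mathcal A)=\prod_v p^-(v,\mathcal A)$.

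The *support* of $\mathcal A$, written $supp(\mathcal A)$, is the set of its nodes with $p^-<1$. Every other assigned node is forced by its assigned parents.

**Definition 2** *An assignment* entails *an event $A$ if every world extending it lies in $A$. An* explanation *of $A$ is an IB assignment that entails $A$. Assignments are* disjoint *if their supports are pairwise disjoint. The event $A_1\square\cdots\square A_r$ consists of the worlds that extend disjoint explanations of $A_1,\dots,A_r$.*

The explanations, and the nodes that they use, may differ from world to world.

### 1.2 DISJOINT OCCURRENCE

In a network without arcs every assignment is IB, and $\square$ is the classical operation of disjoint occurrence. For that case, [van den Berg and Kesten, 1985] proved $P(A\square B)\le P(A)P(B)$ for increasing events and conjectured it for all events. [Reimer, 2000] proved the conjecture, using a reduction from [van den Berg and Fiebig, 1987]. A dual form is due to [Kahn, Saks and Smyth, 2011].

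The extensions to dependent variables that we know of concern particular measures. [van den Berg and Jonasson, 2012] treat increasing events for random subsets of fixed size. [van den Berg and Gandolfi, 2013] treat certain Gibbs measures through random-cluster representations. Our main result is the following.

**Theorem 1** *In every belief network, for all events $A_1,\dots,A_r$,*

$$P(A_1\square\cdots\square A_r)\le\prod_{i=1}^r P(A_i) \tag{1}$$

Every finite distribution is a belief network under any ordering of its variables, so the theorem applies to all of them. Theorem 5 is more general still: it contains the dual form and admits arbitrary partial assignments, with weights.

## 2 THE INEQUALITY FOR IB ASSIGNMENTS

We first explain why the natural reduction to Reimer's theorem fails. We then give the formal construction and the proof.

### 2.1 WHY INDEPENDENT NOISE DOES NOT SUFFICE

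Any node can be written as $x_v=F_v(y,U_v)$, where $y$ is the assignment to its parents and the noise variables $U_v$ are independent. For a binary node, take $U_v$ uniform on $[0,1]$ and set $x_v=1$ iff $U_v\le P(1\mid y)$. An IB assignment then holds exactly when each $U_v$ in its support falls in a certain interval. For binary networks, theorem 1 can therefore be deduced from Reimer's theorem.

The deduction needs the event $\{F_v(y,U_v)=a\}$ to be the same for all $y$ in a hypercube on which $P(a\mid y)$ is constant. With three values this can be impossible.

| parents $y$ | 100 | 110 | 010 | 011 | 001 | 101 |
|---|---|---|---|---|---|---|
| $P(a\mid y)$ | **0.4** | **0.4** | **0.4** | 0.3 | 0.2 | 0.3 |
| $P(b\mid y)$ | 0.2 | 0.3 | **0.4** | **0.4** | **0.4** | 0.3 |
| $P(c\mid y)$ | **0.4** | 0.3 | 0.2 | 0.3 | **0.4** | **0.4** |

Figure 1: A Ternary Node (the columns 000 and 111 are arbitrary)

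In figure 1, cyclically adjacent columns differ in one parent, so each adjacent pair is a hypercube. Each value would need a single noise event of probability 0.4 serving all three of its bold entries. Columns 010, 001 and 100 force these three events to be pairwise disjoint, which is impossible. This is the obstruction of the three-box parable in [Specker, 1960].

The obstruction disappears if we replace sets by subspaces and probability by relative dimension. A five-dimensional space contains any number of planes that pairwise meet only in zero. We therefore represent values by vectors in general position, a device familiar from extremal set theory [Lovász, 1977], and prove Reimer's inequality for subspaces.

### 2.2 FORMAL CONSTRUCTION AND PROOF

Assume for now that all table entries are multiples of $1/N$. A *label* at $v$ is a pair $(a,j)$, where $a$ is a value of $v$ and $1\le j\le N$. It is *available* at the parent assignment $y$ if $j\le N P(a\mid y)$. Exactly $N$ labels are available at each $y$.

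**Definition 3** *A* labelled world *$\xi$ gives every node a label that is available at the values of its parents. It* certifies *an assignment $\mathcal A$ if its values extend $\mathcal A$, and its label $(a,j)$ at each $v\in supp(\mathcal A)$ satisfies $j\le Np^-(v,\mathcal A)$.*

There are $N^n$ labelled worlds, and $N^nP(x)$ of them have the values $x$.

Let $H_v=\mathbb R^N$, $H_S=\bigotimes_{v\in S}H_v$ and $H=H_V$. Tensor factors are always understood to be in their proper positions. Give the labels at $v$ vectors of the form $(1,t,\dots,t^{N-1})$, with a different $t$ for each label. Any $N$ of these form a basis of $H_v$.

Let $e_S(\xi)\in H_S$ be the tensor product of the vectors of the labels of $\xi$ on $S$, and put $e(\xi)=e_V(\xi)$. For an event $A$, let $\langle A\rangle$ be the span of those $e(\xi)$ for which the values of $\xi$ lie in $A$.

**Theorem 2**

*(a) The vectors $e(\xi)$ form a basis of $H$. Hence $\dim\langle A\rangle=N^nP(A)$ and $\langle A\rangle\cap\langle B\rangle=\langle A\cap B\rangle$.*

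*(b) Let $\xi$ certify $\mathcal A$, and let $S=supp(\mathcal A)$. The vectors of the labelled worlds that extend $\mathcal A$ and agree with $\xi$ on $S$ span $e_S(\xi)\otimes H_{V-S}$. In particular, this subspace lies in $\langle A\rangle$ whenever $\mathcal A$ entails $A$.*

Proof: If $\{f_i\}$ is a basis of one space, and $\{g_{ij}\}_j$ is a basis of another for each $i$, then $\{f_i\otimes g_{ij}\}$ is a basis of their tensor product. Applying this to one node at a time, parents first, gives (a).

For (b), build the labelled worlds in question in the same order. At every step the parent values agree with $\mathcal A$. At a node of $S$, the prescribed label is available, by definition 3. At an assigned node outside $S$, all $N$ available labels have the required value. At an unassigned node, all $N$ available labels are allowed. We obtain $N^{n-|S|}$ vectors. They are independent by (a), and they lie in $e_S(\xi)\otimes H_{V-S}$, which has exactly that dimension. Q.E.D.

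The next theorem is the core of the argument. Let $Z$ be a finite-dimensional real or complex vector space. Let $\tau_v$, $v\in V$, be commuting linear maps on $Z$ with $\tau_v^2=1$, and write $\tau_U=\prod_{v\in U}\tau_v$.

**Definition 4** *A vector $w$ is* split *between subspaces $X,Y\subseteq Z$ if there is a set $S\subseteq V$ such that $\tau_Uw\in X$ for all $U\subseteq V-S$, and $\tau_Uw\in Y$ for all $U\subseteq S$.*

**Theorem 3** *If $w_1,\dots,w_m$ are linearly independent and split between $X$ and $Y$, then $m\le\dim(X\cap\tau_VY)$.*

Proof: Let $S_j$ be the set that splits $w_j$, and put $T_j=V-S_j$. For real $t$, define

$$M(t)=\prod_{v\in V}(1+t\tau_v),\qquad u_j(t)=\prod_{v\in T_j}(\tau_v-t)\,w_j$$

Expanding the second product shows that $u_j(t)\in X$. We have $(1+t\tau_v)(\tau_v-t)=(1-t^2)\tau_v$ and $1+t\tau_v=\tau_v(\tau_v+t)$. Using the first identity on $T_j$ and the second on $S_j$ gives

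$$M(t)u_j(t)=(1-t^2)^{|T_j|}\,\tau_V\prod_{v\in S_j}(\tau_v+t)\,w_j\ \in\ \tau_VY \tag{2}$$

Thus every $u_j(t)$ lies in the kernel of the map $\Phi(t):X\to Z/\tau_VY$ induced by $M(t)$.

The kernel of $\Phi(0)$ is $X\cap\tau_VY$. The matrix entries of $\Phi(t)$ are polynomials in $t$, so a minor that is nonzero at 0 vanishes for only finitely many $t$. For all large $t$, the rank of $\Phi(t)$ is therefore at least that of $\Phi(0)$, and

$$\dim\ker\Phi(t)\le\dim(X\cap\tau_VY)$$

Finally, $(-t)^{-|T_j|}u_j(t)\to w_j$ as $t\to\infty$. Hence the $m$ vectors $u_j(t)$ are independent for all large $t$. Q.E.D.

Suppose that $Z$ has a basis indexed by $\{0,1\}^V$, that $\tau_v$ flips bit $v$, and that $X$ and $Y$ are coordinate subspaces. Then theorem 3 is the main lemma of [Reimer, 2000], which Reimer also proved by a dimension count. Letting a parameter vary removes the need for a common basis, and gives a BKR inequality for arbitrary subspaces.

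For subspaces $X,Y$ of any finite-dimensional tensor product $H=\bigotimes_vH_v$, let $X\square Y$ be the span of the vectors $a\otimes b$ such that, for some $S$,

$$a\in H_S,\quad b\in H_{V-S},\quad a\otimes H_{V-S}\subseteq X,\quad H_S\otimes b\subseteq Y$$

**Theorem 4** *For all subspaces $X,Y\subseteq H$,*

$$\frac{\dim(X\square Y)}{\dim H}\le\frac{\dim X}{\dim H}\cdot\frac{\dim Y}{\dim H} \tag{3}$$

Proof: Take $Z=H\otimes H$, and let $\tau_v$ exchange the two copies of $H_v$. Choose a basis of $X\square Y$ from among the vectors $a\otimes b$, and let $z$ range over a basis of $H$. The vectors $(a\otimes b)\otimes z$ are independent. Exchanges outside $S$ leave the factor $a$ in place, and exchanges inside $S$ leave $b$ in place. Each such vector is therefore split between $X\otimes H$ and $Y\otimes H$. Now apply theorem 3, noting that $(X\otimes H)\cap(H\otimes Y)=X\otimes Y$. Q.E.D.

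Relative dimension plays the role of probability here, as it does in the quantum local lemma of [Ambainis, Kempe and Sattath, 2012].

We return to belief networks, now with arbitrary real tables. If a world $x$ of positive probability extends $\mathcal A$, put

$$\rho(\mathcal A,x)=\prod_{v\in supp(\mathcal A)}\frac{p^-(v,\mathcal A)}{P(x_v\mid x_{\uparrow(v)})}$$

This weight lies in $[0,1]$, and it equals 1 when $\mathcal A$ is IB. Let $\rho_A(x,S)$ be the largest weight of an assignment that is extended by $x$, entails $A$, and has its support in $S$. If there is none, put $\rho_A(x,S)=0$.

**Theorem 5** *Let $x$ and $x'$ be independent random worlds of a belief network. For all events $A,B,C,D$,*

$$\mathbf E\Big[\max_{S\subseteq V}\ \rho_A(x,S)\,\rho_B(x,V-S)\,\rho_C(x',S)\,\rho_D(x',V-S)\Big]\le P(A\cap D)\,P(B\cap C) \tag{4}$$

Proof: The supports, and the set of worlds of positive probability, depend only on which table entries are zero. When this zero pattern is fixed, both sides are continuous in the entries. We may therefore assume rational tables and use theorem 2.

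Take $Z=H\otimes H$, with $\tau_v$ as in theorem 4, and put

$$X=\langle A\rangle\otimes\langle C\rangle,\qquad Y=\langle B\rangle\otimes\langle D\rangle$$

Then $\tau_VY=\langle D\rangle\otimes\langle B\rangle$. By theorem 2(a),

$$\dim(X\cap\tau_VY)=\dim\big(\langle A\cap D\rangle\otimes\langle B\cap C\rangle\big)=N^{2n}P(A\cap D)P(B\cap C) \tag{5}$$

Fix a pair $(x,x')$ of positive probability at which the maximum in (4) has a value $\mu>0$. Choose a set $S$ and assignments $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ that attain it. Call a pair of labelled worlds $(\xi,\xi')$ with values $(x,x')$ *good* if $\xi$ certifies $\mathcal A$ and $\mathcal B$, and $\xi'$ certifies $\mathcal C$ and $\mathcal D$.

At a node $v\in supp(\mathcal A)$, certification allows $Np^-(v,\mathcal A)$ of the $NP(x_v\mid x_{\uparrow(v)})$ possible labels. The same holds for the other three assignments, and the two supports within each world are disjoint. So the number of good pairs with values $(x,x')$ is $N^{2n}P(x)P(x')\mu$. Summing over $(x,x')$, the total number of good pairs is $N^{2n}$ times the left side of (4).

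For a good pair, let $w=e(\xi)\otimes e(\xi')$. If $U\subseteq V-S$, then

$$\tau_Uw\in\big(e_S(\xi)\otimes H_{V-S}\big)\otimes\big(e_S(\xi')\otimes H_{V-S}\big)$$

The supports of $\mathcal A$ and $\mathcal C$ lie in $S$, so theorem 2(b) places this subspace inside $X$. In the same way, $\mathcal B$ and $\mathcal D$ give $\tau_Uw\in Y$ for $U\subseteq S$. The vectors $w$ are thus split, and they are independent by theorem 2(a). Theorem 3 and (5) complete the proof. Q.E.D.

Proof of theorem 1: For $r=2$, let $C$ and $D$ be the sure event, which the empty assignment entails with weight 1. If $x\in A_1\square A_2$, let $S$ be the support of the first of two disjoint explanations in $x$. The product in (4) is then 1, which gives (1).

For $r>2$, put $B=A_2\square\cdots\square A_r$. Suppose that $x$ extends disjoint explanations $\mathcal A_1,\dots,\mathcal A_r$. Assigning more nodes can only narrow the range from $p^-$ to $p^+$. Hence $\mathcal A_2\cup\dots\cup\mathcal A_r$ is IB, and its support lies in the union of the individual supports. It also entails $B$. Thus $x\in A_1\square B$, and (1) follows by induction. Q.E.D.

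## 3 δ-IB ASSIGNMENTS

Theorem 5 covers approximate independence directly. Call a node of an assignment *inexact* if $p^-<p^+$ there.

**Theorem 6** *Let $0\le\delta<1$. Let $F$ be the set of worlds that extend disjoint $\delta$-IB assignments entailing $A$ and $B$, with at most $k$ inexact nodes in total. Then*

$$P(F)\le(1-\delta)^{-k}P(A)P(B) \tag{6}$$

*For every $\delta$ and $k$, the factor is the best possible.*

Proof: An inexact node contributes a factor of at least $1-\delta$ to $\rho$, and every other node contributes 1. Apply (4) with $C$ and $D$ the sure event.

For sharpness, take $k$ independent binary pairs $u_i\to v_i$ with

$$P(u_i=1)=p,\qquad P(v_i=1\mid u_i=1)=\tfrac12,\qquad P(v_i=1\mid u_i=0)=\tfrac{1-\delta}2$$

Let $A$ say that all $v_i=1$, and let $B$ say that all $u_i=1$. Then $F=A\cap B$, and $P(F)/(P(A)P(B))=(1-\delta+p\delta)^{-k}$. Now let $p\to0$. Q.E.D.

The bounds in [Shimony, 1991] lose a factor $1-\delta$ per node for a *single* assignment. By (6), the loss is no greater when the assignments may be chosen from families of any size.

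A different relaxation destroys the inequality. Suppose that a node may be assigned an arbitrary *set* of values, provided that the probability of the set does not depend on the unassigned parents (compare [Shimony, 1993]). Let $u$ be a fair bit. Let its child $v$ be uniform on $\{01,10\}$ if $u=1$, and on $\{00,11\}$ if $u=0$. For each bit of $v$, the set of values in which that bit is 1 has probability $1/2$ regardless of $u$. Both sets would thus explain $A=\{v\ne00\}$ without mentioning $u$. With $B=\{u=1\}$, disjoint explanations would exist with probability $1/2$, although $P(A)P(B)=3/8$.

## 4 CONSEQUENCES FOR EXPLANATION

### 4.1 DEPENDENCE REQUIRES SHARED NODES

Let $E$ be evidence of positive probability, and let $B$ be any hypothesis. Theorem 1 gives $P(E\square B\mid E)\le P(B)$. So the amount by which the evidence raises the probability of $B$ is at most the posterior probability that $B$ holds and cannot be explained disjointly from $E$.

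Taking $B$ and $C$ in (4) to be the sure event gives the dual inequality, for independent worlds $x$ and $x'$:

$$\Pr[\text{an explanation of }A\text{ in }x\text{ is disjoint from one of }D\text{ in }x']\le P(A\cap D) \tag{7}$$

This turns irrelevance into a quantitative criterion for independence. Let $f$ and $g$ be functions of the world. For each $x$, choose an explanation $\mathcal A_x$ of $\{f=f(x)\}$ and an explanation $\mathcal B_x$ of $\{g=g(x)\}$, both extended by $x$. This is always possible, since $x$ itself is IB. Let $r_f(v)$ be the probability that $v\in supp(\mathcal A_x)$, and define $r_g(v)$ likewise.

**Theorem 7** *The total variation distance between the joint law of $(f,g)$ and the product of its marginals is at most*

$$\Pr[supp(\mathcal A_x)\cap supp(\mathcal B_{x'})\ne\emptyset]\ \le\ \sum_v r_f(v)\,r_g(v)$$

Proof: For any values $a$ and $b$, (7) gives

$$P(f=a)P(g=b)-P(f=a,\,g=b)\le\Pr[f(x)=a,\ g(x')=b,\ \text{the supports meet}]$$

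Sum over the pairs $(a,b)$ for which the left side is positive. The second inequality of the theorem is a union bound. Q.E.D.

Thus two quantities may have many common ancestors and still be nearly independent, provided that their explanations seldom use the same ones.

### 4.2 OVERLAP AMONG ENUMERATED EXPLANATIONS

Let $\mathcal A_1,\dots,\mathcal A_m$ be any list of IB assignments of positive probability, such as the output of the best-first algorithm. Let $F$ be the event that at least one of them holds, and put $s_j=|supp(\mathcal A_j)|$. The *novelty* $d_j$ is the probability, given $\mathcal A_j$, that no earlier assignment holds.

For independent fair bits, [Lovett, Wu and Zhang, 2020] proved that lists of short assignments can be compressed, by counting the terms that remain useful under a random restriction. Theorem 2 lets us carry out such a count with dimensions, in any network.

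**Theorem 8** *For every such list,*

$$\sum_j 2^{-s_j}P(\mathcal A_j)\sqrt{d_j}\le P(F) \tag{8}$$

Proof: The IB conditions and the zero pattern are linear conditions on the tables, with rational coefficients. By continuity, we may assume rational tables.

Replace each $\mathcal A_j$ by its *versions*, listed consecutively. There is one version for each choice of labels on the support that definition 3 allows, so there are $N^{s_j}P(\mathcal A_j)$ of them. They partition the labelled worlds that extend $\mathcal A_j$. Within each version, the values of a uniformly chosen labelled world have law $P(\cdot\mid\mathcal A_j)$. Hence each version has novelty $d_j$.

Index the versions by $i$, with support $S_i$, support size $s_i$ and novelty $d_i$. By theorem 2(b), version $i$ spans a subspace $L_i=f_i\otimes H_{V-S_i}$, where $f_i\in H_{S_i}$. Put $W_i=L_1+\dots+L_i$ and $W_0=0$. By theorem 2(a), $L_i\cap W_{i-1}$ has codimension $d_iN^{n-s_i}$ in $L_i$, and the last $W_i$ has dimension $N^nP(F)$.

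For $R\subseteq V$ and $U\subseteq V-S_i$, define

$$W_i[R]=\{u\in H_R:\ u\otimes H_{V-R}\subseteq W_i\}$$

$$J_i(U)=\{u\in H_U:\ f_i\otimes u\in W_{i-1}[S_i\cup U]\}$$

Write the codimension of $J_i(U)$ in $H_U$ as $q_i(U)N^{|U|}$.

Fix $R$. The spaces $W_i[R]$ increase with $i$, and have dimension at most $N^{|R|}P(F)$. If $S_i\subseteq R$, then $W_i[R]$ contains $f_i\otimes H_{R-S_i}$. Step $i$ therefore raises the dimension by at least $q_i(R-S_i)N^{|R|-s_i}$, and so

$$\sum_{i:\,S_i\subseteq R}N^{-s_i}q_i(R-S_i)\le P(F)$$

Averaging over all subsets $R$ gives

$$\sum_i2^{-s_i}N^{-s_i}\,\mathbf E_U\,q_i(U)\le P(F) \tag{9}$$

where $U$ is a uniformly random subset of $V-S_i$.

Let $U'=V-S_i-U$. Then $L_i\cap W_{i-1}$ contains

$$f_i\otimes\big(J_i(U)\otimes H_{U'}+H_U\otimes J_i(U')\big)$$

whose codimension in $L_i$ is $q_i(U)q_i(U')N^{n-s_i}$. Hence $d_i\le q_i(U)q_i(U')$, and $\sqrt{d_i}\le\frac12(q_i(U)+q_i(U'))$. Since $U'$ has the same law as $U$, we get $\sqrt{d_i}\le\mathbf E_U\,q_i(U)$. Substitute this in (9), and collect the versions of each assignment. Q.E.D.

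Suppose that all supports have size at most $k$, and keep only the assignments with $d_j\ge\epsilon^24^{-k}$. By (8), the discarded ones satisfy $\sum P(\mathcal A_j)d_j\le\epsilon P(F)$. The kept ones therefore cover at least a fraction $1-\epsilon$ of $F$. Again by (8),

$$\sum_{j\ \text{kept}}P(\mathcal A_j)\le\frac{4^k}{\epsilon}\,P(F) \tag{10}$$

The remaining overlap is thus bounded independently of the number of nodes, the length of the list, the tables and the rarity of $F$.

## 5 FUTURE WORK

The cases of equality in (1) remain to be determined. For increasing events in product spaces, they are studied in [Cerf and Tesio, 2026].

It is also open how far definition 1 can be relaxed. Section 3 rules out arbitrary sets of values, but not sets drawn from a nested hierarchy. Nor does it rule out assignments in which only the *product* of the table entries is independent of the unassigned nodes.

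## 6 SUMMARY

We proved that disjoint IB explanations satisfy the BKR inequality and its dual in every belief network. For $\delta$-IB assignments, we found the exact worst-case loss. It follows that dependence between two quantities is bounded by the chance that their explanations share a node. We also showed that any list of short explanations can be thinned to one of bounded overlap that retains nearly all of its probability.

The argument has two parts. Every network with rational tables has a representation by subspaces in which IB assignments constrain only their own tensor factors, even when no such representation by independent noise exists. Reimer's inequality, in turn, holds for arbitrary subspaces.

### References

[Ambainis, Kempe and Sattath, 2012] A. Ambainis, J. Kempe and O. Sattath. A quantum Lovász local lemma. *Journal of the ACM*, 59(5).

[van den Berg and Fiebig, 1987] J. van den Berg and U. Fiebig. On a combinatorial conjecture concerning disjoint occurrences of events. *Annals of Probability*, 15.

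[van den Berg and Gandolfi, 2013] J. van den Berg and A. Gandolfi. BK-type inequalities and generalized random-cluster representations. *Probability Theory and Related Fields*, 157.

[van den Berg and Jonasson, 2012] J. van den Berg and J. Jonasson. A BK inequality for randomly drawn subsets of fixed size. *Probability Theory and Related Fields*, 154.

[van den Berg and Kesten, 1985] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22.

[Boutilier et al., 1996] C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller. Context-specific independence in Bayesian networks. *Proceedings of UAI*.

[Cerf and Tesio, 2026] R. Cerf and P. Tesio. The case of equality in BK. arXiv:2607.02272.

[Kahn, Saks and Smyth, 2011] J. Kahn, M. Saks and C. Smyth. The dual BKR inequality and Rudich's conjecture. *Combinatorics, Probability and Computing*, 20.

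[Lovász, 1977] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, Academic Press.

[Lovett, Wu and Zhang, 2020] S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. *Proceedings of STOC*.

[Reimer, 2000] D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combinatorics, Probability and Computing*, 9.

[Santos and Shimony, 1994] E. Santos Jr. and S. E. Shimony. Belief updating by enumerating high-probability independence-based assignments. *Proceedings of UAI*.

[Shimony, 1991] S. E. Shimony. Algorithms for irrelevance-based partial MAPs. *Proceedings of UAI*. arXiv:1303.5751.

[Shimony, 1993] S. E. Shimony. Relevant explanations: allowing disjunctive assignments. *Proceedings of UAI*.

[Specker, 1960] E. Specker. Die Logik nicht gleichzeitig entscheidbarer Aussagen. *Dialectica*, 14.
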